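# Design-Free Cluster Inference by Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap standard errors can be far too small when clusters are few or unequal. The resampled Newton-Raphson (rNR) algorithm of Forneron (2022) recomputes the Hessian on each batch and centers its interval at the average draw. Neither feature matters to first order. This paper shows that together they give a coverage guarantee that holds for every design. Suppose cluster scores are Gaussian, exactly or in the limit, and each cluster enters a batch independently with probability $p$. Then, beyond an explicit threshold, Student's critical values with $2/p-1$ degrees of freedom are valid for any number of clusters, any leverage and any heteroskedasticity. Once $p$ is below a universal constant, the worst-case coverage with critical value $1.96$ is exactly its nominal value. The worst-case tail exponent is also determined. If the Hessian is not resampled, or if no weight is ever zero, worst-case coverage is zero.

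## 1 Introduction

Empirical work often clusters standard errors by state, district or industry. The number of clusters can be small, and a few of them may carry most of the information about the parameter of interest. Conventional intervals can then have coverage arbitrarily close to zero. The jackknife has a guarantee that holds for every design, but it is based on the Cauchy distribution and requires the critical value $12.71$ for 95% coverage (Hansen, 2025).

Forneron (2022), building on Forneron and Ng (2020), obtains estimates and standard errors from one run of a Newton-Raphson algorithm in which the data are resampled at every step. His theory requires many independent units. In that limit, the resampled Hessian could be replaced with a fixed one, and the average draw with the full-sample estimate. This paper asks what these two features contribute outside that limit.

They contribute a bound on coverage that depends only on the resampling scheme. If each cluster is kept with probability $p$, the rNR t-ratio has at least $2/p-1$ degrees of freedom at conventional levels. Half-sampling gives three, and batches containing a tenth of the clusters give nineteen. Resampling $m$ clusters with or without replacement is covered as well. There is no restriction on the number of clusters, the number of parameters, the cluster Hessians or the score variances.

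For small $p$ the worst case is found exactly. For each critical value $c>\sqrt3$, there is a $p_0(c)>0$ below which no design rejects more often than the normal approximation predicts. This fails when $p>(c^2-3)/(c^4-1)$, which is about 6% for $c=1.96$.

The proofs use one property of rNR. To first order, the point that a step moves toward does not depend on the clusters left out of the batch. The scores of a few clusters therefore cannot shift all these points by the same amount. This gives an inequality between principal minors, which controls the distribution of the t-ratio.

**Outline of the paper.** Section 2 gives the setting and reviews existing guarantees. Section 3 describes the interval. Section 4 states the results, and Section 5 works out three designs that show their limits. Proofs are in Appendices A-C.

## 2 Setting and Overview of Cluster-Robust Inference

A sample of size $n$ is divided into $J$ clusters. The objective is $Q_n(\theta)=\sum_{j=1}^J Q_{n,j}(\theta)$, with minimizer $\hat\theta_n$ and true value $\theta^\dagger\in\mathbb R^{d_\theta}$. Cluster $j$ has gradient $G_{n,j}$ and Hessian $H_{n,j}$. For a weight vector $w\in\mathbb R^J$, write
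$$G_{n,w}=\sum_j w_jG_{n,j},\qquad H_{n,w}=\sum_j w_jH_{n,j}.$$
The *batch* is $S=\{j:w_j\ne0\}$. Probability and expectation over the weights are $\mathbb P^\star$ and $\mathbb E^\star$. The target is a scalar $h(\theta^\dagger)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $t_\nu$ is a Student variable with $\nu>0$ degrees of freedom.

Existing guarantees for fixed $J$ are of three kinds.

**Disjoint groups.** Ibragimov and Müller (2010) estimate the model separately in disjoint groups and run a one-sample t-test. Validity follows from Bakirov and Székely (2006): that test is conservative for independent Gaussian observations with unequal variances, at two-sided levels up to $2\Phi(-\sqrt3)\simeq0.083$. Each group must identify the parameter. Overlapping subsamples go back to Hartigan (1969), whose exact intervals concern a location parameter.

**Design-specific methods.** Pötscher and Preinerstorfer (2021) compute a valid critical value for a given regression design by maximizing numerically over the error variances. Canay, Santos and Shaikh (2021) justify the wild bootstrap under a homogeneity condition on the regressors across clusters.

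**The jackknife.** In linear regression with Gaussian errors, Hansen (2025) shows that conventional intervals have worst-case coverage zero, while the coverage of his jackknife interval is bounded below using the Cauchy distribution.

The corrections of Bell and McCaffrey (2002) and Gafarov and Ura (2026) improve the approximation to the null distribution but are not worst-case bounds.

## 3 Algorithm and Intuition

A resampling scheme enters the results through two numbers, listed in Table 1. The first, $p$, is the probability that a given cluster is in the batch. The second, $q$, is the probability that it is absent given that another cluster is present.

**Table 1: Resampling schemes**

| Scheme | $p$ | $q$ |
|---|---|---|
| Independent weights | $\mathbb P^\star(w_j\neq0)\in(0,1)$ | $1-p$ |
| $m$ out of $J$ without replacement, $2\le m<J$ | $m/J$ | $(J-m)/(J-1)$ |
| $m$ out of $J$ with replacement, $m,J\ge2$ | $1-(1-1/J)^m$ | $[(1-1/J)^m-(1-2/J)^m]/p$ |

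Some batches do not identify $\theta$. Let $\mathcal W$ be a non-random set of usable weight vectors, and let $\omega=\mathbb P^\star(\mathcal W)>0$. In a regression with fixed regressors, $\mathcal W$ can be the set of weights for which the resampled design has full rank.

**Algorithm 1: rNR with a design-free interval**

1. **Inputs.** Choose $\theta_0$, a learning rate $\gamma\in(0,1]$, integers $\text{burn}$ and $B$, a scheme from Table 1, and a critical value $c>1$.
2. **Draws.** At each step, draw new weights until $w\in\mathcal W$, and set
$$\theta_{b+1}=\theta_b-\gamma[H_{n,w}(\theta_b)]^{-1}G_{n,w}(\theta_b).$$
Keep the $B$ draws that follow the burn-in.
3. **Estimation.** With $\phi(\gamma)=\gamma/(2-\gamma)$, compute
$$\bar\theta=\frac1B\sum_b\theta_b,\qquad \hat s^2=\frac1{B\phi(\gamma)}\sum_b[h(\theta_b)-h(\bar\theta)]^2.$$
4. **Inference.** Report
$$\mathrm{CI}=h(\bar\theta)\pm\hat s\sqrt{\frac r{\omega-r}},\qquad r=\frac{pc^2}{q+(1-q)c^2}.\tag{1}$$
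If $\omega\le r$, report $\mathrm{CI}=\mathbb R$.

Apart from discarding unusable batches, steps 2 and 3 are Forneron's. Only the multiplier in step 4 is new.

With independent weights and $\omega\simeq1$, the multiplier is approximately $c\sqrt{p/q}$. Bernoulli weights rescaled to have mean one have variance $q/p$, so $\hat s\sqrt{p/q}$ is the usual bootstrap standard error and $c$ can be compared directly with $1.96$. Under $m$ out of $J$ resampling with $m/J\to0$ and $\omega\to1$, the multiplier is asymptotic to Forneron's $c\sqrt{m/J}$.

**A pen and pencil example.** Consider least squares in the model $y_j=X_j\theta^\dagger+e_j$. The update is $\theta_{b+1}=(1-\gamma)\theta_b+\gamma\hat\theta_w$, where $\hat\theta_w$ is the estimate from the batch. As $B\to\infty$, $\bar\theta$ tends to the bagged estimate of Breiman (1996). In general this differs from $\hat\theta_n$; see Chung et al. (2017).

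For linear $h$, put $f(w)=h(\hat\theta_w)-h(\theta^\dagger)$ on $\mathcal W$, and $f(w)=0$ elsewhere. Then $h(\bar\theta)-h(\theta^\dagger)$ and $\hat s^2$ tend to the mean and variance of $f$ given $\mathcal W$. The limiting interval misses the true value exactly when
$$(\mathbb E^\star f)^2>r\,\mathbb E^\star f^2.\tag{2}$$
So a miss requires $f$ to be close in angle to a constant function of $w$. This is hard to achieve, because the term of $f$ that involves $e_j$ vanishes whenever $w_j=0$.

**Comparison with other methods.** Table 2 compares the critical values justified below with those for disjoint groups of the same relative size. At a share $p$, overlap raises the degrees of freedom from $1/p-1$ to $2/p-1$. It also avoids choosing a partition and allows some batches to be uninformative.

**Table 2: Critical values for 95% coverage**

| Share $p$ | $1/2$ | $1/3$ | $1/5$ | $1/10$ |
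|---|---|---|---|---|
| $1/p$ disjoint groups | 12.71 | 4.30 | 2.78 | 2.26 |
| rNR, independent weights | 3.18 | 2.57 | 2.26 | 2.09 |

The interval (1) is not always the shorter one. It widens as $\omega$ falls toward $r$. With a single treated cluster it is unbounded, whereas Hansen's interval remains available.

## 4 Statistical Properties of rNR with Few Clusters

### 4.1 Convergence of the Draws

**Assumption 1.** *The numbers $J$ and $d_\theta$ are fixed, $h$ is continuously differentiable, and:*

i. *$\sqrt n\,(G_{n,j}(\theta^\dagger))_{j\le J}\overset d\to(Z_j)_{j\le J}$, where the $Z_j\sim\mathcal N(0,\Sigma_j)$ are independent.*

ii. *$H_{n,j}(\theta^\dagger)\overset p\to H_j$, a non-random matrix. With probability tending to one, each $H_{n,j}$ is Lipschitz with a fixed constant on a fixed neighborhood of $\theta^\dagger$.*

iii. *$H_w=\sum_jw_jH_j$ is invertible for $w\in\mathcal W$, and the function*
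$$f(w)=-\nabla h(\theta^\dagger)H_w^{-1}\sum_jw_jZ_j\ \text{ for }w\in\mathcal W,\qquad f(w)=0\ \text{ otherwise},\tag{3}$$
*is not almost surely zero.*

Individual $H_j$ and $\Sigma_j$ may be singular and of very different sizes.

**Assumption 2.** *The weights are independent of the data and take finitely many values. There are $p>0$ and $q\in(0,1)$ such that every set $T$ of clusters satisfies*
$$\mathbb P^\star(S\cap T\ne\emptyset)\le p\,\frac{1-q^{|T|}}{1-q}.$$

Appendix B verifies this inequality for each scheme in Table 1.

**Proposition 1.** *Suppose Assumptions 1-2 hold and $c>1$. There is a $\bar\delta>0$ such that, if $\|\theta_0-\theta^\dagger\|\le\bar\delta$, $n,B\to\infty$ and $\mathrm{burn}/\log n\to\infty$, then*
$$\mathbb P[h(\theta^\dagger)\notin\mathrm{CI}]\to\mathbb P\big[(\mathbb E^\star f)^2>r\,\mathbb E^\star f^2\big].$$
*For least squares with fixed regressors, linear $h$, and centered Gaussian errors independent across clusters, this holds at fixed $n$ as $B\to\infty$, from any $\theta_0$.*

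The limit does not depend on the learning rate.

### 4.2 Inference for Every Design

**Theorem 1 (Student Bound).** *Suppose Assumption 2 holds. Let $f(w)=\sum_ju_j(w)'Z_j$, where the $Z_j$ are independent centered Gaussian vectors and the $u_j$ are non-random functions with $u_j(w)=0$ whenever $w_j=0$. If $c^2\ge1+2/q$, then*
$$\mathbb P\big[(\mathbb E^\star f)^2>r\,\mathbb E^\star f^2\big]\le\mathbb P(|t_\nu|>c),\qquad\nu=\frac{1+q}{1-q}.$$

The function (3) has this form, which gives the following.

**Corollary 1.** *Under the conditions of Proposition 1, let $c$ be the $1-\alpha/2$ quantile of $t_\nu$. If $c^2\ge1+2/q$, the limiting coverage of (1) is at least $1-\alpha$.*

For $\alpha\le0.05$, the condition on $c$ holds whenever $q\ge1/4$. Indeed, on $[1/4,1/2]$, $[1/2,3/4]$ and $[3/4,1)$, the quantity $1+2/q$ is at most $9$, $5$ and $11/3$, while $c^2$ exceeds $10$, $5.5$ and $3.8$.

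The ordinary cluster bootstrap is included. With $m=J$ large and $\omega\simeq1$, it has $q\simeq1/e$ and $\nu\simeq2.16$. About $5.2$ bootstrap standard errors around the bootstrap mean then give 95% coverage.

Theorem 1 is non-asymptotic and uniform in the covariance matrices. By conditioning, it also applies to Gaussian scale mixtures.

For least squares it also gives a statement at finite $B$. The batch estimates can be recovered as $\theta_b+(\theta_{b+1}-\theta_b)/\gamma$. The theorem applies to their mean and variance when $\mathbb P^\star$ is the empirical distribution of the realized weights, with any $(p,q)$ that satisfies Assumption 2 for that distribution.

### 4.3 The Worst Case

Now let the weights be independent Bernoulli$(p)$ variables, so $q=1-p$. Let $\alpha_p(c)$ be the supremum of the probability of (2) over all functions of the form (3). The supremum ranges over all $J$, $d_\theta$, $H_j$, $\Sigma_j$, $h$ and $\mathcal W$.

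**Theorem 2 (Worst-Case Coverage).**

i. *For each $c>\sqrt3$ there is a $p_0(c)>0$ such that*
$$\alpha_p(c)=2\Phi(-c)\quad\text{for all }p\le p_0(c).$$

ii. *If $c>1$ and $p>(c^2-3)/(c^4-1)$, then $\alpha_p(c)>2\Phi(-c)$.*

iii. *For fixed $p\in(0,1)$, as $c\to\infty$,*
$$\log\alpha_p(c)=-(1+o(1))\frac{(\log c)^2}{\log(1/q)}.$$

Part i is an equality at fixed $p$. With small enough batches, the usual normal critical value is valid for all designs at once, and no smaller value is. The proof is by contradiction and does not give a numerical value for $p_0(c)$, so Corollary 1 is the rule to use in practice. Part ii shows that $p_0(1.96)<0.062$.

Part iii shows that the worst-case tail is of log-normal type. It is lighter than any Student tail, so Theorem 1 is conservative at very small levels.

## 5 Three Examples

In each example $\theta$ is scalar and $h(\theta)=\theta$.

### 5.1 Example 1: A Dominant Cluster

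This familiar high-leverage design shows that both zero weights and a resampled Hessian are needed. Let $y_j=x_j\theta^\dagger+e_j$ with standard normal errors, $x_1=1$, and $x_j=\varepsilon$ for $j\ge2$. Fix $J$, $\gamma$, $\text{burn}$ and $B$, and start at $\hat\theta_n$. As $\varepsilon\to0$, $\hat\theta_n\to\theta^\dagger+e_1$.

First, suppose the weights are never zero, as with the Gaussian and exponential weights in Forneron's clustered applications. Then every $\hat\theta_w$ tends almost surely to $\theta^\dagger+e_1$, and so does every draw.

Second, allow any weights but condition on the full-sample Hessian. Each cluster's gradient at $\theta^\dagger+e_1$ tends to zero, so by induction every draw again tends to that point. The same holds for the score bootstrap of Kline and Santos (2012).

In both cases $\hat s\to0$ while $\bar\theta-\theta^\dagger\to e_1$. Coverage tends to zero for every finite multiplier.

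### 5.2 Example 2: Many Equal Clusters

This design gives the lower bound in Theorem 2 i and proves Theorem 2 ii. Take $J_1$ clusters with $H_j=\kappa/J_1$ and $\Sigma_j=1$, where $\kappa>0$. Add $J_0$ clusters with $H_j=1/(pJ_0)$ and $\Sigma_j=0$. Use all nonempty batches.

Let $\bar w$ be the mean of the first $J_1$ weights. As $J_0\to\infty$, bounded convergence reduces the problem to
$$f(w)=-\sum_{j\le J_1}\frac{w_jZ_j}{1+\kappa\bar w}.$$
Since (2) is a strict inequality, Fatou's lemma shows that $\alpha_p(c)$ is at least its probability for this $f$.

Put $\psi=\bar w/(1+\kappa\bar w)$. The quadratic form in (2) is invariant under permutations of the $Z_j$. Splitting $Z$ into its mean and its deviations from the mean shows that, for large $J_1$, (2) has probability $\mathbb P(|t_{J_1-1}|>c_1)$, where
$$c_1^2=\frac{c^2\,\mathbb E^\star[\bar w(1-\bar w)(1+\kappa\bar w)^{-2}]}{(q/p)(\mathbb E^\star\psi)^2-c^2\,\mathrm{var}^\star(\psi)}.$$
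Expand to second order around $\bar w=p$, using $\mathrm{var}^\star(\bar w)=pq/J_1$. With $\beta=\kappa p/(1+\kappa p)$, this gives
$$c_1^2=c^2\Big[1+\frac{\iota+o(1)}{J_1}\Big],\qquad\iota=\frac{\beta^2}p+(c^2-1)(1-\beta)^2.$$
The standard expansion of the Student distribution then yields
$$\mathbb P(|t_{J_1-1}|>c_1)=2\Phi(-c)+\frac{c\varphi(c)}{J_1}\Big[\frac{c^2+1}2-\iota+o(1)\Big].$$
Letting $J_1\to\infty$ shows that $\alpha_p(c)\ge2\Phi(-c)$. The minimum of $\iota$ over $\beta\in(0,1)$ is $(c^2-1)/[1+p(c^2-1)]$. It is below $(c^2+1)/2$ exactly when $p>(c^2-3)/(c^4-1)$.

### 5.3 Example 3: A Hierarchy of Clusters

This design gives the lower bound in Theorem 2 iii. Let $H_j=\varepsilon^j$ and $Z_j=-\varepsilon^j\zeta_j$, with $\zeta_j$ independent standard normal. As $\varepsilon\to0$, the first cluster in a batch dominates the rest, so $f(w)\to\zeta_{\min S}$ for nonempty $S$. As in Example 2, it suffices to study this limit. For it,
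$$1-\frac{(\mathbb E^\star f)^2}{\mathbb E^\star f^2}\le\mathbb E^\star(f-1)^2=q^J+\sum_{j\le J}pq^{j-1}(\zeta_j-1)^2.$$

Put $\delta=1-r=q/(q+pc^2)$, and take the smallest $J$ with $q^J\le\delta/2$. Then (2) holds if $|\zeta_j-1|<R_j$ for all $j$, where $R_j^2=\delta q^{1-j}/(2J)\le1$. This event has probability at least $\prod_j2\varphi(2)R_j$, whose logarithm is
$$\frac J2\log\delta+\frac{J^2}4\log(1/q)+O(J\log J).$$
Since $\log\delta\sim-2\log c$ and $J\sim2\log c/\log(1/q)$, this equals $-(1+o(1))(\log c)^2/\log(1/q)$.

## 6 Conclusion

When batches omit clusters, the mean and standard deviation of the rNR draws give an interval whose coverage can be bounded without restricting the design. The practical changes are to use weights that can be zero and to apply the multiplier in (1). The results require Gaussian cluster scores, exactly, conditionally or in the limit. They do not cover Forneron's quantile intervals, or his quasi-Newton update, which pools Hessian information across batches. Whether $(c^2-3)/(c^4-1)$ is the exact threshold in Theorem 2 remains open.

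## Appendix A: Preliminary Results

Two ideas below come from earlier work. The reduction to a quadratic form with one negative eigenvalue, followed by an integral representation, is as in Bakirov and Székely (2006). The sum over principal minors in Lemma A1 was suggested by the determinantal analysis of column subset selection, as in Dereziński, Khanna and Mahoney (2020).

In the setting of Theorem 1, standardize each $Z_j$ and write $f=\sum_{i=1}^NU_i\zeta_i$, with $\zeta\sim\mathcal N(0,I_N)$. Each index $i$ belongs to a cluster $j(i)$, and $U_i(w)=0$ when $w_{j(i)}=0$. Define
$$\bar u=\mathbb E^\star U,\qquad K=\mathbb E^\star UU',\qquad C=K-\frac{1-q}p\bar u\bar u',\qquad M=K-\frac1r\bar u\bar u'.$$

Event (2) is $\{\zeta'M\zeta<0\}$. If $M$ is positive semidefinite, its probability is zero. Otherwise $M$ has exactly one negative eigenvalue. Rescale $U$ so that the eigenvalues are $-1$ and $a_1,\dots,a_{N-1}\ge0$, and put
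$$A(s)=\prod_l(1+sa_l).$$

Let $\Psi(v)=2\Phi(-\sqrt v)$. The formula of Craig (1991) states that $\Psi(v)=\frac2\pi\int_0^{\pi/2}\exp[-v/(2\sin^2x)]\,dx$. Substituting $t=1/\sin^2x$ gives
$$\Psi(v)=\int e^{-tv/2}\Lambda(dt),\qquad\Lambda(dt)=\frac{dt}{\pi t\sqrt{t-1}}\ \text{ on }(1,\infty),$$
where $\Lambda$ is a probability measure. With $V=\sum_la_l\zeta_l^2$, it follows that
$$\mathbb P(\zeta'M\zeta<0)=\mathbb E\Psi(V)=\int A(t)^{-1/2}\Lambda(dt).\tag{A.1}$$

**Lemma A1.** *The matrix $C$ is positive semidefinite, and $\det(I+sC)\ge\det(I+qsK)$ for all $s\ge0$.*

The next lemma uses the constants
$$k=q+(1-q)c^2,\qquad D=\frac{2c^2}{k+1},\qquad\lambda=\frac{(1+q)(c^2-1)}{k+1},\qquad\rho_0=\frac{c^2}\nu.\tag{A.2}$$
They satisfy $D+\lambda\rho_0=c^2$.

**Lemma A2.** *Suppose $c^2\ge1+1/q$.*

i. *There is an $x\ge0$ such that, with $y=(1-q)c^2+kx$,*
$$\frac{A(s)}{A(qs)}\ge\frac{1+sy}{1+sx}\quad\text{for all }s\ge0.$$

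ii. *There is a $\rho\ge\rho_0$ such that $A(t)\ge(1+t\rho)^{D/\rho+\lambda}$ for all $t\ge0$.*

**Lemma A3.** *For any $D>0$ and $\lambda>1$, let*
$$F(\rho)=\int(1+t\rho)^{-(D/\rho+\lambda)/2}\Lambda(dt).$$
*Then $F'(\rho)<0$ at every $\rho>0$ that satisfies*
$$\lambda(\lambda-1)\rho/D\ge D+1-2\lambda.\tag{A.3}$$

## Appendix B: Proofs for the Main Results

**Verification of Table 1.** Let $d_i$ be the probability that cluster $i+1$ is in the batch and clusters $1,\dots,i$ are not. By exchangeability, it suffices to show that $d_i\le pq^i$. For independent weights this is an equality. Without replacement,
$$d_i=\frac mJ\prod_{l=0}^{i-1}\frac{(J-m-l)_+}{J-1-l}\le pq^i.$$
With replacement, $d_i=(m/J)\int_0^1[1-(i+v)/J]^{m-1}dv$. The integrand is jointly log-concave in $(i,v)$, and marginals of log-concave functions are log-concave. Hence $d_i\le d_0(d_1/d_0)^i=pq^i$. ∎

**Proof of Proposition 1.** If $\omega\le r$, the interval is $\mathbb R$ and (2) is impossible by Cauchy-Schwarz. Assume $\omega>r$.

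Let $Z_n$ stack the vectors $\sqrt nG_{n,j}(\theta^\dagger)$. Put $\delta_b=\theta_b-\theta^\dagger$ and $\varepsilon_n=\max_j\|H_{n,j}(\theta^\dagger)-H_j\|$. There are finitely many weight vectors. So, with probability tending to one, the inverse Hessians are bounded uniformly over $w\in\mathcal W$ on a ball of some radius $\bar\delta$ around $\theta^\dagger$. Inside that ball, a Taylor expansion around $\theta_b$ gives
$$\delta_{b+1}=(1-\gamma)\delta_b-\gamma H_w^{-1}G_{n,w}(\theta^\dagger)+R_b,$$
$$\|R_b\|\le L\|\delta_b\|^2+L(\|\delta_b\|+\varepsilon_n)\|Z_n\|/\sqrt n,$$
for a constant $L$.

Shrink $\bar\delta$ so that $L\bar\delta\le\gamma/2$. Then $\|\delta_{b+1}\|\le(1-\gamma/2)\|\delta_b\|+L'\|Z_n\|/\sqrt n$ for a constant $L'$. With probability tending to one, the draws never leave the ball. Moreover, $\delta_b=O_p(n^{-1/2})$ and $R_b=o_p(n^{-1/2})$ uniformly over $b\ge\mathrm{burn}/2$.

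Write (3) as $f(w)=u(w)'Z$. Uniformly over the retained draws,
$$\sqrt n[h(\theta_b)-h(\theta^\dagger)]=\ell_b'Z_n+o_p(1),\qquad\ell_{b+1}=(1-\gamma)\ell_b+\gamma u(w^{(b+1)}),$$
with $\ell_0=0$. The same expansion holds for $\bar\theta$, with $\ell_b$ replaced by its average.

The process $\ell_b$ is an autoregression with bounded iid innovations. Its sample mean and covariance converge in probability to $\mathbb E^\star(u\mid\mathcal W)$ and $\phi(\gamma)\mathrm{var}^\star(u\mid\mathcal W)$. Hence
$$\big(\sqrt n[h(\bar\theta)-h(\theta^\dagger)],\ n\hat s^2\big)\overset d\to\big(\mathbb E^\star(f\mid\mathcal W),\ \mathrm{var}^\star(f\mid\mathcal W)\big).$$
Since $f=0$ outside $\mathcal W$, the limiting non-coverage event is (2).

Its boundary $\{\zeta'M\zeta=0\}$ has probability zero. Indeed, $\bar u_i^2\le pK_{ii}$ by Cauchy-Schwarz, $r>p$ because $c>1$, and $K\ne0$ by Assumption 1 iii. Thus $M\ne0$.

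For least squares the expansions are exact, and the effect of $\theta_0$ decays geometrically. ∎

**Proof of Theorem 1.** By (A.1) and Lemma A2 ii, the probability is at most $F(\rho)$ for some $\rho\ge\rho_0$, with the constants in (A.2). Direct calculation gives
$$\lambda-1=\frac{2[q(c^2-1)-1]}{k+1}>0,$$
$$\frac{\lambda(\lambda-1)\rho_0}D-(D+1-2\lambda)=q(c^2-1)-2\ge0.$$
So (A.3) holds on $[\rho_0,\infty)$, and Lemma A3 yields
$$F(\rho)\le F(\rho_0)=\int(1+tc^2/\nu)^{-\nu/2}\Lambda(dt)=\mathbb E\Psi(c^2\chi^2_\nu/\nu)=\mathbb P(|t_\nu|>c).\qquad∎$$

**Proof of Theorem 2.** Part ii and the lower bounds were proved in Examples 2 and 3. The two upper bounds remain.

*Part iii.* For $s\le1$, Lemma A2 i gives
$$A(s)/A(qs)\ge\min(1+spc^2,\,k)\ge spc^2.$$
Since $A\ge1$, iterating gives $A(1)\ge\prod_{l=0}^{L-1}pc^2q^l$ for every integer $L$. The choice $L=\lfloor2\log c/\log(1/q)\rfloor$ gives
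$$\log A(1)\ge\frac{2(\log c)^2}{\log(1/q)}-O(\log c),$$
uniformly over designs. The probability in (A.1) is at most $A(1)^{-1/2}$.

*Part i.* Fix $c^2>3$. Suppose there is a sequence of designs with $p\to0$ along which the probability in (A.1) exceeds $\Psi(c^2)$. All limits below are taken along this sequence or a subsequence.

**1) The eigenvalues satisfy $\max_la_l\to0$ and $\sum_la_l\to c^2$.** As $q\to1$, the constants $(D,\lambda,\rho_0)$ tend to $(c^2,c^2-1,0)$. So $F$ converges pointwise to the function $F_1$ defined by the limiting constants. By Lemma A3, $F_1$ is strictly decreasing on $(0,\infty)$, and $F_1(0+)=\Psi(c^2)$.

Let $\rho$ be the value from Lemma A2 ii. If $\rho$ stayed above some $\rho_1>0$, the probability would eventually be at most $F(\rho_1)$, which tends to $F_1(\rho_1)<\Psi(c^2)$. Hence $\rho\to0$.

The function $(1+t\rho)^{-(D/\rho+\lambda)/2}-A(t)^{-1/2}$ is nonnegative, and its $\Lambda$-integral is at most $F(\rho)-\Psi(c^2)\to0$. Along a subsequence, therefore, $\log A(t)\to c^2t$ for almost every $t>1$. At two such points $t_1<t_2$,
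$$\sum_l\Big[\frac{\log(1+t_1a_l)}{t_1}-\frac{\log(1+t_2a_l)}{t_2}\Big]\to0.$$
Each term vanishes at $a_l=0$ and is strictly increasing in $a_l$. So $\max_la_l\to0$, and then $\sum_la_l\to c^2$.

**2) A decomposition of $\Delta=\sum_la_l-c^2$.** Here $C=\mathrm{var}^\star(U)$. With $\mu=\sqrt{q/p}\,\bar u$, we have $M=C-\mu\mu'/c^2$.

Let $\xi_j=(w_j-p)/\sqrt{pq}$, an orthonormal family in $L^2(\mathbb P^\star)$. Put $W_i=U_i-\bar u_iw_{j(i)}/p$, so that
$$U_i-\bar u_i=\mu_i\xi_{j(i)}+W_i.$$
The function $W_i$ has mean zero and vanishes when $w_{j(i)}=0$. It is therefore orthogonal to $\xi_{j(i)}$. Set $\epsilon^2=\sum_i\mathbb E^\star W_i^2$ and $\eta=\|\mu\|^2-c^2$. Taking the trace of $M$ gives
$$\Delta=(1-c^{-2})\eta+\epsilon^2.\tag{B.1}$$

Let $e$ be a unit vector with $Me=-e$, so $(I+C)e=\mu(\mu'e)/c^2$. Multiplying by $e'$ shows that $(\mu'e)^2\ge c^2$ and $0\le e'Ce\le\eta/c^2$. Both terms in (B.1) are thus nonnegative, and both tend to zero by step 1.

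For a unit vector $v\perp e$, we have $v'Cv\le\max_la_l+\eta/c^2$. As $C$ is positive semidefinite, $\|C\|\to0$. The eigenvector equation now gives
$$\mu'C\mu\le c^2(1+\|C\|)^2e'Ce\le(1+o(1))\eta.\tag{B.2}$$

**3) The bound $\sum_la_l^2\le\eta+o(\Delta)$.** Define maps from $\mathbb R^N$ to $L^2(\mathbb P^\star)$ by
$$L_0v=\sum_iv_i\mu_i\xi_{j(i)},\qquad L_1v=\sum_iv_iW_i.$$
Then $C=(L_0+L_1)^*(L_0+L_1)$. The nonzero squared singular values of $L_0$ are the nonzero numbers $\beta_j=\sum_{i:j(i)=j}\mu_i^2$. Put $\tau^2=\sum_j\beta_j^2>0$.

The triangle inequality for the Schatten 4-norm gives
$$\big|(\mathrm{tr}\,C^2)^{1/4}-\tau^{1/2}\big|\le\epsilon.\tag{B.3}$$
Since $\mathrm{tr}\,C^2\le\|C\|\,\mathrm{tr}\,C\to0$, it follows that $\tau\to0$.

Let $Y=L_0\mu=\sum_j\beta_j\xi_j$, and consider the event $E=\{Y\le\sqrt{\tau/p}\}$. We have $\mathbb E^\star Y^2=\tau^2$ and $\mathbb E^\star Y^4\le[3+1/(pq)]\tau^4$. Therefore
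$$\mathbb E^\star(Y^2\mathbf 1_{E^c})\le(p/\tau)\,\mathbb E^\star Y^4=O(\tau^3).$$
On $E$, $\sum_j\beta_jw_j=p\|\mu\|^2+\sqrt{pq}\,Y\le p\|\mu\|^2+\sqrt\tau=o(1)$. Since $W_i=w_{j(i)}W_i$, Cauchy-Schwarz gives
$$(L_1\mu)^2\le\Big(\sum_j\beta_jw_j\Big)\sum_iW_i^2,$$
and so $\|\mathbf 1_EL_1\mu\|\le o(1)\epsilon$. Consequently,
$$(1-o(1))\tau=\|\mathbf 1_EY\|\le\|(L_0+L_1)\mu\|+\|\mathbf 1_EL_1\mu\|\le\sqrt{\mu'C\mu}+o(1)\epsilon.$$

By (B.1) and (B.2), $\Delta>0$ eventually and $\tau^2\le\eta+o(\Delta)$. Finally, $M\preceq C$ implies $\sum_la_l^2\le\mathrm{tr}\,C^2$. The claim follows from (B.3), because $\tau^{1/2}=O(\Delta^{1/4})$ and $\epsilon=o(\Delta^{1/4})$.

**4) Conclusion.** The variable $V$ satisfies
$$\mathbb E(V-c^2)=\Delta,\qquad\mathbb E(V-c^2)^2=2\sum_la_l^2+\Delta^2,\qquad\mathbb E|V-c^2|^3=O(\Delta^{3/2}).$$
The last bound uses $\mathbb E(V-\mathbb EV)^4\le60(\sum_la_l^2)^2$.

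The function $\Psi$ is bounded and is smooth near $c^2$. Its second-order Taylor remainder is therefore $O(|v-c^2|^3)$ on all of $[0,\infty)$. Also, $\Psi''(v)=|\Psi'(v)|(1+1/v)/2$. By step 3 and (B.1),
$$\begin{aligned}\mathbb E\Psi(V)-\Psi(c^2)&=|\Psi'(c^2)|\Big[\frac{c^2+1}{2c^2}\sum_la_l^2-\Delta+o(\Delta)\Big]\\&\le|\Psi'(c^2)|\,\Delta\Big[\frac{c^2+1}{2(c^2-1)}-1+o(1)\Big].\end{aligned}$$
Since $c^2>3$, this is eventually negative, a contradiction. ∎

## Appendix C: Proofs for the Preliminary Results

**Proof of Lemma A1.** Let $v\in\mathbb R^N$ be supported on an index set $T$. The function $v'U$ vanishes unless the batch meets a fixed set of at most $|T|$ clusters. Cauchy-Schwarz and Assumption 2 give
$$\frac{1-q}p(\bar u'v)^2\le(1-q^{|T|})\,v'Kv.$$
In particular, $C\succeq0$.

If the principal submatrix $K_T$ is invertible, maximizing over $v$ shows that $\frac{1-q}p\bar u_T'K_T^{-1}\bar u_T\le1-q^{|T|}$. Then
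$$\det C_T=\det K_T\Big(1-\frac{1-q}p\bar u_T'K_T^{-1}\bar u_T\Big)\ge q^{|T|}\det K_T.$$
If $K_T$ is singular, $\det C_T\ge q^{|T|}\det K_T$ still holds because $C\succeq0$. Multiply by $s^{|T|}$ and sum over $T$. ∎

**Proof of Lemma A2.** *Part i.* Put $g=\bar u/\sqrt r$, so that $K=M+gg'$ and $C=M+(q/k)gg'$. Let $g_0,g_1,\dots$ be the coordinates of $g$ in the eigenbasis of $M$, with $g_0$ corresponding to the eigenvalue $-1$. For any scalar $z$,
$$\det[I+s(M+zgg')]=A(s)[1-s+zs\chi(s)],\qquad\chi(s)=g_0^2+\sum_lg_l^2\frac{1-s}{1+sa_l}.$$

The function $X(s)=(q/k)\chi(s)-1$ is nonincreasing, and
$$\det(I+sC)=A(s)[1+sX(s)],$$
$$\det(I+qsK)=A(qs)[1+s(1-q)c^2+skX(qs)].$$
Since $C\succeq0$, we have $X(s)>-1/s$ for every $s>0$. Monotonicity then implies $X\ge0$. Lemma A1 and $X(qs)\ge X(s)$ give
$$\frac{A(s)}{A(qs)}\ge\frac{1+s(1-q)c^2+skX(s)}{1+sX(s)}.$$

Let $s_*=1-c^{-2}$. As a function of the value $X(s)$, the right side is increasing if $s<s_*$ and decreasing if $s>s_*$. In the first case $X(s)\ge X(s_*)$, and in the second $X(s)\le X(s_*)$. In both cases the inequality is preserved when $X(s)$ is replaced by $x=X(s_*)$.

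*Part ii.* Iterating part i gives
$$A(t)\ge\tilde A(t)=\prod_{l\ge0}\frac{1+tq^ly}{1+tq^lx}.$$
Set $\rho=(x+y)/(1+q)$. From (A.2),
$$\rho=\rho_0+\frac{(k+1)x}{1+q},\qquad\frac{y-x}{1-q}=c^2+(c^2-1)x=D+\lambda\rho.$$

The condition $c^2\ge1+1/q$ is equivalent to $qk\ge1$, which implies $qy\ge x$. Hence
$$(1+q)^2(q\rho^2-xy)=(qy-x)(y-qx)\ge0.$$
It follows that, for all $s\ge0$,
$$\frac s{(1+sx)(1+sy)}\ge\frac s{(1+s\rho)(1+qs\rho)}=\frac1{1-q}\Big[\frac s{1+s\rho}-\frac{qs}{1+qs\rho}\Big].$$
The right side telescopes when summed over $s=tq^l$. Therefore
$$\frac{d}{dt}\log\tilde A(t)=\frac{y-x}t\sum_{l\ge0}\frac{tq^l}{(1+tq^lx)(1+tq^ly)}\ge\frac{D+\lambda\rho}{1+t\rho}.$$
Integrating from $0$ to $t$ gives the result. ∎

**Proof of Lemma A3.** Let $\sigma=\lambda/D$ and $\tilde\nu=D/\rho+\lambda>1$. The inequality $\log(1+z)<z/\sqrt{1+z}$, valid for $z>0$, gives
$$\partial_\rho\big[(D/\rho+\lambda)\log(1+t\rho)\big]>\frac{Dt}{\rho(1+t\rho)}\big[1+\sigma\rho-\sqrt{1+t\rho}\big].$$
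The left side is $O(1+\log t)$, locally uniformly in $\rho$, so $F$ can be differentiated under the integral. Thus
$$-2F'(\rho)>\frac D{\pi\rho}\int_1^\infty(t-1)^{-1/2}(1+t\rho)^{-\tilde\nu/2-1}\big[1+\sigma\rho-\sqrt{1+t\rho}\big]dt.$$

Substitute $1+t\rho=(1+\rho)(1+z)$. The factor in front of the bracket becomes proportional to $z^{-1/2}(1+z)^{-\tilde\nu/2-1}$. After normalization, this is a beta-prime density with mean $1/(\tilde\nu-1)$. By Jensen's inequality, the integral is nonnegative if
$$(1+\rho)\frac{\tilde\nu}{\tilde\nu-1}\le(1+\sigma\rho)^2.$$
Since $\tilde\nu\rho=D(1+\sigma\rho)$, this condition reads $D(1+\rho)\le(1+\sigma\rho)[D+(\lambda-1)\rho]$. Expanding the product and dividing by $\rho$ gives (A.3). ∎
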